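# Optimal Distributed Inference for Every Linear Gaussian Model with Retuned Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers minimum mean squared error estimation in distributed linear Gaussian models with vector variables, factors of any order, and arbitrary topology. On such models Gaussian belief propagation (BP) may diverge. It is shown that the mean recursion of BP always converges once its information matrices are replaced by suitable symmetric matrices, and that this *retuned* BP is optimal among all distributed algorithms. Each model has a rate $\lambda_*<1$, determined by one linear matrix inequality per node. Retuned BP achieves every rate above $\lambda_*$, uniformly over the observations and over all finite covers of the factor graph. No algorithm achieves a rate below $\lambda_*$, even with nonlinear processing, unbounded messages, and full knowledge of the topology. The optimality also holds in finite time: for every sufficiently high accuracy, the number of iterations is optimal up to an absolute constant factor. For the Bayes risk, the error exponent is optimal up to a factor that depends only on the local dimensions. The retuned matrices can be computed by a local procedure. Finally, standard BP is shown to be already optimal on graphs with a single loop.

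## 1. Introduction

In many networked estimation problems, each measurement involves a few unknown vectors, and each agent wants the posterior mean of its own unknown. Gaussian belief propagation (BP) is attractive here because, once its information matrices have settled, it sends only one short vector in each direction of each link. On graphs with loops, however, it can be slow or divergent.

For scalar pairwise models, convergence follows from diagonal dominance (Weiss and Freeman, 2001), walk-summability (Malioutov et al., 2006), or a convex decomposition (Moallemi and Van Roy, 2009). Du et al. (2018) treat the larger class of linear Gaussian models. They prove that the information matrices always converge, that the means converge exactly when a matrix $Q$ has spectral radius below one, and that this holds on a single loop with attached trees. They close by asking for modifications of BP that converge on more topologies and remain parallel and fully distributed.

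Convergence can be enforced by diagonal loading (Johnson et al., 2009), by reweighting (Ruozzi and Tatikonda, 2013), or by Jacobi corrections between trees (Ding et al., 2025). For consensus, tuned min-sum splitting matches momentum methods (Rebeschini and Tatikonda, 2017). The parameters of the alternating direction method of multipliers have been optimized within that family (Teixeira et al., 2013; França and Bento, 2017). Lower bounds on the number of communication rounds are known for hard instances with a given condition number (Arjevani and Shamir, 2015; Scaman et al., 2017). These results do not determine how fast a *given* model can be solved, or whether messages as small as those of BP suffice.

This paper answers both questions for every linear Gaussian model. Performance is measured over the finite covers of the factor graph, which are the networks that look locally identical to it. Covers were used to study Gaussian BP by Ruozzi and Tatikonda (2013), and recently by Watanabe (2026). Let $\mathcal E_\ell$ be the smallest error that can be guaranteed on every cover when information travels only as far as in $\ell$ iterations of BP. We prove that

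$$
\lim_{\ell\to\infty}\mathcal E_\ell^{1/\ell}=\lambda_*<1,
$$

where $\lambda_*$ is the feasibility threshold of an explicit semidefinite program. Every rate above $\lambda_*$ is achieved by the mean recursion of BP with different information matrices (Theorem 12). Thus momentum, memory, nonlinearity, and larger messages cannot improve the rate. Moreover, if any algorithm reaches a small error in $\ell$ iterations, retuned BP reaches it in $O(\ell)$ iterations, with an absolute constant (Theorem 13). A related bound holds for the Bayes risk (Theorem 15).

Several ingredients come from other areas. In domain decomposition, the retuned recursion would be called a Schwarz method with two-sided Robin conditions (Gander, 2006). The certificates below resemble the dissipation inequalities of distributed control (Langbort et al., 2004), and their duality follows the pattern of lossless scaling theorems in robust control (Meinsma et al., 2000). Other borrowed tools are credited where they are used. The new step is to convert an arbitrary fast local estimator into a certificate, and the certificate into a recursion with exactly the form and message size of BP.

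Section 2 states the problem, and Section 3 introduces retuned BP. Section 4 proves convergence and optimality. Section 5 compares the result with existing algorithms, and Section 6 concludes.

*Notation*: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\rho(\cdot)$ is the spectral radius. For symmetric $X$ and $Y$, we write $X[w]=w^TXw$ and $\langle X,Y\rangle=\operatorname{tr}XY$. The matrices $X_+$ and $|X|$ are the spectral positive part and absolute value of $X$. The symbol $\succeq$ is the positive semidefinite (p.s.d.) order, $\otimes$ is the Kronecker product, and $\mathrm{Bdiag}$ forms a block diagonal matrix.

## 2. Problem Statement and Graph Covers

Consider a finite factor graph without isolated nodes. Its variable nodes are denoted by $i$, its factor nodes by $n$, and its edges by $e=(n,i)$. We write $e\ni v$ if $e$ is incident to the node $v$. Factor $n$ observes

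$$
y_n=\sum_{e=(n,i)}A_ex_i+z_n ,
\tag{1}
$$

where the $x_i\in\mathbb R^{N_i}$ and the $z_n$ are independent centered Gaussian vectors with positive definite covariances. After local changes of coordinates, all these covariances are identity matrices, and errors are measured in these coordinates. No rank condition is imposed on the $A_e$, except that they are not all zero. Put $N_e=N_i$ for $e=(n,i)$, and let $A_{[n]}$ be the block row of the matrices $A_e$ with $e\ni n$.

A *cover* with $m$ sheets is a tuple $U=(U_e)$ of $m\times m$ permutation matrices. It has $m$ copies $(v,c)$ of every node, and $(i,c)$ is joined to $(n,U_ec)$ with coefficient $A_e$. It is again a model of the form (1), with its own unknowns and observations. Its measurement matrix $A(U)$ has blocks $A_e\otimes U_e$, and its minimum mean squared error estimate is

$$
\widehat x=G(U)y,\qquad G(U)=J(U)^{-1}A(U)^T,\qquad J(U)=I+A(U)^TA(U).
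$$

The case $m=1$ is the original model. With $\Delta$ the largest degree of a variable node, define

$$
\alpha=\sup_U\|A(U)\|,\qquad \beta=\Delta(1+\alpha^2),\qquad \nu=\max_v\sum_{e\ni v}N_e .
$$

The number $\alpha$ is at most the norm of the scalar matrix with entries $\|A_e\|$. Hence all three quantities have bounds that do not involve the size of the network.

**Definition 1.** An estimator $\phi$ on a cover is *$\ell$-local* if its output at each variable node depends only on the observations within graph distance $2\ell-1$. It may be nonlinear, use shared randomness, and depend on the whole cover. Define

$$
\operatorname{err}(\phi)=\sup_{y\ne0}\frac{(\mathbb E\|\phi(y)-G(U)y\|^2)^{1/2}}{\|y\|},
\qquad
\mathcal E_\ell=\sup_U\ \inf_{\phi\ \ell\text{-local}}\operatorname{err}(\phi),
$$

where the expectation is over the randomness of $\phi$.

Any algorithm that performs $\ell$ iterations, each consisting of a factor-to-variable and a variable-to-factor exchange, is $\ell$-local.

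**Remark 2.** A family of networks is needed for rates to be meaningful, since a fixed graph can be solved exactly by flooding. Covers are the natural family. Any class of models specified by degrees, dimensions, and the coefficients allowed at a node is closed under taking covers.

## 3. Distributed Inference with Retuned Gaussian BP

Attach two symmetric $N_e\times N_e$ matrices $F_e$ and $P_e$ to each edge. Let $h_e$ be the message from factor to variable, and $g_e$ the message in the other direction. *Retuned BP* starts from $g=0$. In each iteration, every factor computes

$$
(x_e)_{e\ni n}=\big(A_{[n]}^TA_{[n]}+\mathrm{Bdiag}\{P_e\}_{e\ni n}\big)^{-1}\big(A_{[n]}^Ty_n+(g_e)_{e\ni n}\big),
\qquad h_e=(F_e+P_e)x_e-g_e,
\tag{2}
$$

and then every variable computes

$$
\mu_i=\Big(I+\sum_{e\ni i}F_e\Big)^{-1}\sum_{e\ni i}h_e,
\qquad g_e=(F_e+P_e)\mu_i-h_e .
\tag{3}
$$

The estimate after $\ell$ iterations is denoted by $\mu^{(\ell)}$. On a cover, all copies of an edge use the same matrices.

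The converged information matrices of standard BP satisfy, for $e=(n,i)$,

$$
P_e^*=I+\sum_{e'\ni i,\ e'\ne e}F_{e'}^*,\qquad
F_e^*=A_e^TM_e^{-1}A_e,\qquad
M_e=I+\sum_{e'\ni n,\ e'\ne e}A_{e'}(P^*_{e'})^{-1}A_{e'}^T .
\tag{4}
$$

A p.s.d. solution exists by the monotonicity argument of Du et al. (2018): the iterates started from $F=0$ increase and are bounded by $A_e^TA_e$. With $(F,P)=(F^*,P^*)$, equations (2)–(3) are the standard mean recursion in information form. In general we allow $F_e$ and $P_e$ to be indefinite.

To choose these matrices, attach a vector $w_e=(x_e,s_e)\in\mathbb R^{2N_e}$ to each edge. The normal equations then split into the local equations

$$
\begin{aligned}
&\text{at variable } i: && x_e=\textstyle\sum_{e'\ni i}s_{e'} &&\text{for all } e\ni i,\\
&\text{at factor } n: && s_e=A_e^T\big(y_n-\textstyle\sum_{e'\ni n}A_{e'}x_{e'}\big) &&\text{for all } e\ni n .
\end{aligned}
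\tag{5}
$$

Their common solution $\widehat w$ has $x_e=\widehat x_i$. Each node in (2)–(3) solves its own part of (5) subject to its incoming messages, where messages and edge vectors are related by

$$
h_e=F_ex_e+s_e,\qquad g_e=P_ex_e-s_e .
\tag{6}
$$

Let $\mathcal L_v$ be the space of solutions $(w_e)_{e\ni v}$ of the equations at $v$ with $y=0$. It has dimension $\sum_{e\ni v}N_e$.

**Definition 3.** Let $0<\lambda<1$. A *$\lambda$-certificate* consists of p.s.d. matrices $\Phi_e,\Psi_e$ of size $2N_e$ such that the forms

$$
\mathcal D_i(w)=\sum_{e\ni i}(\lambda\Phi_e-\Psi_e)[w_e],\qquad
\mathcal D_n(w)=\sum_{e\ni n}(\lambda\Psi_e-\Phi_e)[w_e]
\tag{7}
$$

are positive definite on every $\mathcal L_i$ and every $\mathcal L_n$, respectively. It has *margin* $\gamma$ if $\mathcal D_v(w)\ge\gamma\|w\|^2$ on every $\mathcal L_v$.

One may regard $\Phi_e$ as energy travelling toward the variable and $\Psi_e$ as energy travelling toward the factor. Each node must emit less than $\lambda$ times what it receives. The set of $\lambda$ admitting a certificate is open and upward closed in $(0,1)$. We write it as $(\lambda_*,1)$, with $\lambda_*=1$ if it is empty.

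## 4. Convergence Analysis

We first show that a certificate yields a convergent tuning. We then show that every accurate local estimator yields a certificate.

### 4.1 Convergence of the Mean Vector

A certificate does not refer to BP. Nevertheless, the fixed point (4) determines its inertia.

**Lemma 4.** *In every certificate, $\Theta_e=\Phi_e-\Psi_e$ has $N_e$ positive and $N_e$ negative eigenvalues.*

*Proof.* Fix an edge $e_0$ and $u\neq0$. Unroll the graph into a tree, starting with $e_0$ and continuing without backtracking through its variable end. Put $w_{e_0}=(u,P^*_{e_0}u)$ and extend $w$ as follows.

At a variable whose parent edge $e$ carries $(x,P_e^*x)$, give each child edge $e'$ the vector $(x,-F_{e'}^*x)$. At a factor whose parent edge $e$ carries $(x,-F_e^*x)$, put $r=-M_e^{-1}A_ex$, and give each child edge the values $s_{e'}=A_{e'}^Tr$ and $x_{e'}=(P_{e'}^*)^{-1}s_{e'}$. By (4), the equations (5) hold with $y=0$, and in the two cases

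$$
P_e^*[x]=\|x\|^2+\sum_{e'}F_{e'}^*[x],\qquad
F_e^*[x]=\|r\|^2+\sum_{e'}P_{e'}^*[x_{e'}].
$$

Therefore the sum of $\|x\|^2$ over the variable nodes of the tree is finite, and so is $\sum_e\|w_e\|^2$.

Now add the forms (7) over the nodes of the tree. The total is positive. Every edge other than the root contributes $(\lambda-1)(\Phi_e+\Psi_e)[w_e]\le0$. Hence $(\lambda\Phi_{e_0}-\Psi_{e_0})[w_{e_0}]>0$, so $\Theta_{e_0}$ is positive definite on $\{s=P^*_{e_0}x\}$. The same argument through the factor end, started from $(u,-F_{e_0}^*u)$, shows that $\Theta_{e_0}$ is negative definite on $\{s=-F^*_{e_0}x\}$. ∎

This lemma and the symmetry of the local equations allow any certificate to be put in the form of BP messages.

**Proposition 5.** *Suppose that a $\lambda$-certificate with $\Phi_e,\Psi_e\preceq I$ has margin $\gamma>0$, and put $L=90\gamma^{-6}$. Then there are symmetric matrices $F_e,P_e$ and positive definite matrices $S_e,S_e'$ such that*

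$$
\widetilde\Phi_e[w]=S_e[F_ex+s],\qquad \widetilde\Psi_e[w]=S_e'[P_ex-s],\qquad w=(x,s),
\tag{8}
$$

*is a $\lambda$-certificate, and $L^{-1}I\preceq\widetilde\Phi_e+\widetilde\Psi_e\preceq LI$.*

*Proof.* The construction is given in Appendix A. ∎

**Theorem 6.** *With the matrices of Proposition 5, retuned BP is well defined. On every cover, for all $y$ and all $\ell\ge1$,*

$$
\|\mu^{(\ell)}-\widehat x\|\le L\sqrt{2\beta/\lambda}\;\lambda^\ell\,\|y\| .
\tag{9}
$$

*Proof.* A nonzero null vector of a matrix inverted in (2) or (3) would give a nonzero $w\in\mathcal L_v$ whose incoming messages (6) vanish. The certificate (8) would then have $\mathcal D_v(w)\le0$, which is impossible.

When a node performs its update, its local solution $w$ satisfies $w-\widehat w\in\mathcal L_v$. Measure the errors of $h_e$ and $g_e$ by the forms $S_e$ and $S_e'$. By (6)–(8), the total outgoing error at the node is at most $\lambda$ times the total incoming error.

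The initial error is $\sum_e\widetilde\Psi_e[\widehat w_e]\le L\|\widehat w\|^2$, and

$$
\|\widehat w\|^2\le\Delta\|\widehat x\|^2+\alpha^2\|y-A(U)\widehat x\|^2\le\beta\|y\|^2 .
$$

The messages entering the variables in iteration $\ell$ therefore have total error at most $\lambda^{2\ell-1}L\beta\|y\|^2$, and the outgoing error is no larger. For the local solutions $w$ at the variables, this gives

$$
\|\mu^{(\ell)}-\widehat x\|^2\le L\sum_e(\widetilde\Phi_e+\widetilde\Psi_e)[w_e-\widehat w_e]\le2L^2\beta\lambda^{2\ell-1}\|y\|^2 . \qquad ∎
$$

**Remark 7.** The contraction holds node by node, so it tolerates packet loss. Suppose that at each step all nodes recompute their messages from the most recently received ones, and each message is delivered with probability $p$, independently of the past. Then the expected total message error is multiplied by at most $1-p(1-\lambda)$ per step.

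### 4.2 Existence of Certificates

We enlarge the family of covers. A *twist* of size $m$ is a tuple $T=(T_e)$ of invertible complex $m\times m$ matrices. It is *$\lambda$-admissible* if $\|T_e\|^2\le1/\lambda$ and $\|T_e^{-1}\|^2\le1/\lambda$ for all $e$. Let $A(T)$ have the blocks $A_e\otimes T_e$ in positions $(n,i)$, and let $A^\sharp(T)$ have the blocks $A_e^T\otimes T_e^{-1}$ in positions $(i,n)$. Put

$$
J(T)=I+A^\sharp(T)A(T).
$$

This agrees with the earlier definition on covers, but it can be singular on other twists.

For a walk $\pi$ in the factor graph, let $T_\pi$ be the product of $T_e$ for each step from a variable to a factor and $T_e^{-1}$ for each step from a factor to a variable, with later steps on the left. A *walk polynomial of degree at most $t$* is a block matrix function $B(T)$ whose $(v',v)$ block is $\sum_\pi C_\pi\otimes T_\pi$. The sum is over walks from $v$ to $v'$ of length at most $t$, and the $C_\pi$ are fixed real matrices. Degree bounds add under multiplication.

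The next two lemmas are proved in Appendices B and C.

**Lemma 8.** *There is a walk polynomial $B$ of degree at most $2\ell-1$ such that $\|B(U)-G(U)\|\le\mathcal E_\ell$ for every cover $U$.*

**Lemma 9.** *If $B$ is a walk polynomial of degree at most $t$ and $T$ is $\lambda$-admissible, then $\|B(T)\|\le\lambda^{-t/2}\sup_U\|B(U)\|$, where $U$ ranges over covers.*

Together they show that an accurate estimator excludes singular twists.

**Lemma 10.** *Let $0<\lambda<1$, and suppose that $\theta=\alpha(1+\alpha^2)\mathcal E_\ell\lambda^{-(\ell+1)}<1$. Then $J(T)$ is invertible for every $\lambda$-admissible $T$, and $\|J(T)^{-1}\|\le2\lambda^{-\ell}/(1-\theta)$.*

*Proof.* Take $B$ from Lemma 8 and put $B_1=I-BA$. On covers, $I-GA=J^{-1}$, and hence

$$
B_1=J^{-1}+(G-B)A,\qquad I-B_1J=(B-G)AJ .
$$

The left sides are walk polynomials of degrees at most $2\ell$ and $2\ell+2$. Their norms on covers are at most $1+\alpha\mathcal E_\ell\le2$ and $\alpha(1+\alpha^2)\mathcal E_\ell$. Lemma 9 gives $\|B_1(T)\|\le2\lambda^{-\ell}$ and $\|I-B_1(T)J(T)\|\le\theta$. A Neumann series completes the proof. ∎

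Conversely, singular twists are the only obstruction to a certificate.

**Proposition 11.** *Let $0<\lambda<1$ and $b=\beta/\lambda$.*

*(a) Suppose that $K\ge1$ and $\|J(T)^{-1}\|\le K$ for every real $\lambda$-admissible twist. Then there is a $\lambda$-certificate with $\Phi_e,\Psi_e\preceq I$ and margin at least $(1-\lambda)/(100\,b^6K^2)$.*

*(b) If there is no $\lambda$-certificate, then $J(T)$ is singular for some real $\lambda$-admissible twist of size $\nu$.*

*Proof.* Let $\gamma\ge0$ be the maximum, over $0\preceq\Phi_e,\Psi_e\preceq I$, of the minimum of $\mathcal D_v(w)$ over nodes $v$ and unit vectors $w\in\mathcal L_v$. This minimum can equally be taken over p.s.d. matrices $X_v$ with range in $\mathcal L_v$ and $\sum_v\operatorname{tr}X_v=1$. Writing $X_{v,e}$ for the diagonal block belonging to $e$, the objective becomes

$$
\sum_{e=(n,i)}\big(\langle\Phi_e,\lambda X_{i,e}-X_{n,e}\rangle+\langle\Psi_e,\lambda X_{n,e}-X_{i,e}\rangle\big).
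$$

By the minimax theorem, there are such matrices $X_v$ for which

$$
\gamma=(1-\lambda)\sum_e\operatorname{tr}D_e,\qquad
D_e=\frac{(\lambda X_{i,e}-X_{n,e})_++(\lambda X_{n,e}-X_{i,e})_+}{1-\lambda}.
$$

The definition of $D_e$ implies

$$
\lambda(X_{i,e}+D_e)\preceq X_{n,e}+D_e\preceq\lambda^{-1}(X_{i,e}+D_e).
\tag{10}
$$

Write $X_v=Y_vY_v^T$ and $D_e=\Xi_e\Xi_e^T$. By adding zero columns, arrange that all factors have $m$ columns, and that the columns used by the $Y_v$ are disjoint from those used by the $\Xi_e$. The columns of $Y_v$ lie in $\mathcal L_v$. Let $Y_{v,e}$ be the block row of $Y_v$ belonging to $e$.

By (10), the map $(Y_{i,e}+\Xi_e)^Tu\mapsto(Y_{n,e}+\Xi_e)^Tu$ is a well-defined bijection between two subspaces of $\mathbb R^m$. It changes squared lengths by factors in $[\lambda,1/\lambda]$. Extend it by an isometry between the orthogonal complements, and call the result $T_e$. The twist $T$ is real and $\lambda$-admissible, and

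$$
Y_{n,e}=(Y_{i,e}+E_e)T_e^T,\qquad E_e=\Xi_e(I-T_e^{-T}),\qquad
\eta^2:=\sum_e\|E_e\|_F^2\le\frac{4\gamma}{\lambda(1-\lambda)}.
\tag{11}
$$

Identify $N\times m$ matrices with vectors in $\mathbb R^N\otimes\mathbb R^m$, so that the map $Y\mapsto A_eYT_e^T$ becomes $A_e\otimes T_e$. Write $Y_{i,e}=(\xi_i,\sigma_e)$ and $E_e=(p_e,q_e)$. Let $\mathsf S$ be the operator that copies $\xi_i$ to every edge at $i$, and put

$$
\mathsf T=\mathrm{Bdiag}\{I\otimes T_e\},\qquad
\mathsf M=\mathsf T^{-1}\,\mathrm{Bdiag}\{A_{[n]}^TA_{[n]}\otimes I\}\,\mathsf T .
$$

Then $\|\mathsf S\|^2=\Delta$, $\|\mathsf M\|\le\alpha^2/\lambda$, and $J(T)=I+\mathsf S^T\mathsf M\mathsf S$. The local equations read $\mathsf S^T\sigma=\xi$ and $\sigma+q=-\mathsf M(\mathsf S\xi+p)$. Therefore

$$
J(T)\xi=-\mathsf S^T(q+\mathsf Mp).
\tag{12}
$$

Under the hypothesis of (a), this gives $\|\mathsf S\xi\|\le bK\eta$, and then $\|\sigma\|\le2b^2K\eta$. The matrices $Y_i$ thus have joint Frobenius norm at most $3b^2K\eta$. By (11), the matrices $Y_n$ have joint norm at most $4\lambda^{-1/2}b^2K\eta$. Consequently

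$$
1=\sum_v\|Y_v\|_F^2\le25\,b^5K^2\eta^2\le\frac{100\,b^6K^2\gamma}{1-\lambda},
$$

which proves (a).

In case (b), $\gamma=0$ and every $D_e$ vanishes. We may then take $m=\nu$, since $\operatorname{rank}X_v\le\nu$. Equation (12) becomes $J(T)\xi=0$. If $\xi$ were zero, then $\sigma$ and all the $Y_v$ would vanish, contrary to the normalization. ∎

### 4.3 Optimality of the Rate and of the Number of Iterations

We can now prove the main results.

**Theorem 12.** *For every linear Gaussian model, $\lambda_*<1$, and the following hold.*

*(a) For every $\lambda\in(\lambda_*,1)$, there are symmetric matrices $F_e,P_e$ and a constant $C$ such that retuned BP satisfies $\|\mu^{(\ell)}-\widehat x\|\le C\lambda^\ell\|y\|$ on every cover, for all $y$ and all $\ell\ge1$.*

*(b) For every $\ell\ge1$,*

$$
\mathcal E_\ell\ \ge\ \frac{\lambda_*^{\,\ell+1}}{\alpha(1+\alpha^2)} .
$$

*In particular, $\lim_{\ell\to\infty}\mathcal E_\ell^{1/\ell}=\lambda_*$.*

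*Proof.* Suppose that $0<\lambda<1$ and $\lambda^{\ell+1}>\alpha(1+\alpha^2)\mathcal E_\ell$. Lemma 10 and Proposition 11(a) give a $\lambda$-certificate, so $\lambda>\lambda_*$. This proves (b).

On a cover, the estimator $\beta^{-1}\sum_{j<\ell}(I-J/\beta)^jA^Ty$ is $\ell$-local and differs from $\widehat x$ by $(I-J/\beta)^\ell Gy$. Since $I\preceq J\preceq\beta I$ and $\|G\|\le1$,

$$
\mathcal E_\ell\le(1-1/\beta)^\ell .
\tag{13}
$$

Together with (b), this gives $\lambda_*<1$. Part (a) is Theorem 6, applied after scaling a $\lambda$-certificate. ∎

The constant in (a) depends on the model. The next theorem shows that no hidden dependence on the model or its size spoils the comparison.

**Theorem 13.** *There is an absolute constant $c$ with the following property. Consider any linear Gaussian model and any $0<\varepsilon\le(2\beta)^{-3}$. Let $\ell$ be the least positive integer with $\mathcal E_\ell\le\varepsilon$. Then some tuning of BP satisfies $\|\mu^{(k)}-\widehat x\|\le\varepsilon\|y\|$ on every cover, for all $y$ and all $k\ge c\,\ell$.*

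*Proof.* Define $\lambda$ by $\lambda^{\ell+1}=\varepsilon^{1/2}$. Since $\alpha(1+\alpha^2)\le\beta^{3/2}\le\varepsilon^{-1/2}/2$, Lemma 10 applies with $\theta\le1/2$. Hence Proposition 11(a) applies with $K=4\varepsilon^{-1/2}$.

We have $b=\beta/\lambda\le1/\varepsilon$. By (13), $\ell\le1+\beta\log(1/\varepsilon)$. Also,

$$
1-\lambda\ge\frac{1-\lambda^{\ell+1}}{\ell+1}\ge\frac1{2\ell+2}.
$$

Since $\varepsilon\le1/8$, each of $K$, $b$, and $1/(1-\lambda)$ is bounded by an absolute power of $1/\varepsilon$. The prefactor in (9) is therefore at most $\varepsilon^{-c_0}$ for an absolute constant $c_0$. Finally, $\lambda^k\le\varepsilon^{k/(4\ell)}$, so $c=4(c_0+1)$ suffices. ∎

The optimal rate also has a spectral description.

**Corollary 14.** *For $0<\lambda<1$, some $\lambda$-admissible twist makes $J(T)$ singular if and only if $\lambda\le\lambda_*$.*

*Proof.* If $\lambda\le\lambda_*$, use Proposition 11(b). If $\lambda>\lambda_*$, then $\mathcal E_\ell\lambda^{-\ell}\to0$, and Lemma 10 applies for large $\ell$. ∎

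### 4.4 Optimality of the Mean Squared Error

The error $\mathcal E_\ell$ is a worst case over observations. Suppose instead that the observations are drawn from the model. For a variable node $j$ of a cover, let $y^{j,\ell}$ denote the observations within distance $2\ell-1$, and define

$$
\mathcal R_\ell^2=\sup_U\max_j\ \mathbb E\big\|\widehat x_j-\mathbb E[x_j\mid y^{j,\ell}]\big\|^2 .
$$

This is the largest excess Bayes risk that an agent incurs by not seeing distant observations. Its decay measures the correlation length of the inference problem.

**Theorem 15.** *For every linear Gaussian model there is $c_1>0$ such that*

$$
\mathcal R_\ell\ge c_1\lambda_*^{(\nu^2+\nu+1)\ell}\qquad\text{for all }\ell\ge1 .
$$

*For every $\lambda\in(\lambda_*,1)$, retuned BP has excess risk $O(\lambda^{2\ell})$, uniformly over covers and agents.*

*Proof.* Retuned BP is linear in $y$, and $\operatorname{Cov}(y)\preceq(1+\alpha^2)I$. By Theorem 12(a), its excess risk at a copy of $i$ is at most $N_i(1+\alpha^2)C^2\lambda^{2\ell}$. The lower bound is proved in Appendix D. ∎

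Thus, for bounded degrees and dimensions, the optimal time constant $1/\log(1/\lambda_*)$ of retuned BP is within a constant factor of the worst correlation length over covers. The factor does not depend on the coefficients or the signal-to-noise ratio.

### 4.5 Distributed Computation of the Information Matrices

Like the solution of (4), the tuning is independent of $y$ and needs to be computed only once. Its cost is not included in the iteration counts above. The lower bounds allow unlimited precomputation as well.

Fix $\lambda\in(0,1)$ and start from $\Phi_e=\Psi_e=0$. In each round, every node $v$ looks for a unit vector $w\in\mathcal L_v$ with $\mathcal D_v(w)<1$. If it finds one, it makes a *correction*: on each incident edge it adds $\lambda w_ew_e^T$ to its incoming form and subtracts $w_ew_e^T$ from its outgoing form. Each matrix is then replaced by its positive part.

**Proposition 16.** *This procedure makes finitely many corrections if and only if $\lambda>\lambda_*$. In that case it ends with a $\lambda$-certificate.*

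*Proof.* If a round has no correction, the current forms are a certificate. For the converse we use the perceptron argument of Novikoff (1962). Let $z$ be the tuple of all forms, and let $z^*$ be a certificate with margin $\gamma>0$. A correction $a_v$ satisfies

$$
\langle z,a_v\rangle<1,\qquad \langle z^*,a_v\rangle\ge\gamma,\qquad \|a_v\|_F^2\le2 .
$$

Corrections of distinct nodes have nonpositive inner products. Taking positive parts neither increases $\|z\|_F$ nor decreases $\langle z,z^*\rangle$. After rounds containing $k$ corrections in total, we therefore have $\|z\|_F^2\le4k$ and $\langle z,z^*\rangle\ge k\gamma$. Hence $k\le4\|z^*\|_F^2/\gamma^2$. ∎

The construction in Appendix A then produces $F_e$ and $P_e$ edge by edge. Its last step needs a sufficiently small angle, for which each node can announce a tolerance to its edges.

## 5. Relationships with Existing Algorithms

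### 5.1 Relationship with Standard Gaussian BP

In this subsection the $A_e$ have full column rank, as in Du et al. (2018). Their mean recursion has the form $v^{(\ell)}=-Qv^{(\ell-1)}+\text{const}$, where $v_e=(P_e^*)^{-1}g_e$. They prove that $\rho(Q)<1$ on a single loop with attached trees. In that case retuning cannot improve the rate.

**Proposition 17.** *If the factor graph is connected and has at most one cycle, then $\lambda_*=\rho(Q)$.*

*Proof.* On a tree, $Q$ is nilpotent and $\mathcal E_\ell=0$ for large $\ell$, so both sides vanish.

Otherwise, group the messages into those directed toward the loop, those going around it in each of the two senses, and those directed away from it. Then $Q$ is block triangular. The first and last diagonal blocks are nilpotent. The two middle blocks have one nonzero block in each block row and column, so the norms of their powers are unchanged on covers. It follows that standard BP has error $O((\rho(Q)+\delta)^\ell)$ uniformly over covers, for every $\delta>0$. Theorem 12(b) gives $\lambda_*\le\rho(Q)$.

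If $\rho(Q)>0$, one middle block of $-Q$ has an eigenvalue $\zeta$ of modulus $\rho(Q)$. Choose $\omega$ with $\omega^2=1/\zeta$. Take the scalar twist that multiplies messages by $\omega$ at each loop edge crossed in the corresponding sense, and is trivial off the loop. It is $\rho(Q)$-admissible and multiplies that block by $\omega^2$. The twisted recursion with $y=0$ therefore has a nonzero fixed point. Since $F_e^*+P_e^*$ is invertible, (6) determines from this fixed point local solutions whose values at the two ends of $e$ differ by the factor $T_e$. As in (12), they give a nonzero null vector of $J(T)$. Corollary 14 yields $\rho(Q)\le\lambda_*$. ∎

### 5.2 Relationship with Chebyshev Acceleration

Suppose that $D\succ0$ is block diagonal and $D\otimes I\preceq J(U)\preceq\kappa\,D\otimes I$ on all covers. Chebyshev iteration preconditioned by $D$ gives $\ell$-local estimators with error at most $2q^\ell$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Theorem 12(b) therefore implies

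$$
\lambda_*\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}
\tag{14}
$$

for every such preconditioner.

Equality holds for homogeneous scalar models. Let all variables have degree $d\ge2$, all factors have degree $k\ge2$, and $A_e=a>0$. Take $D=I$ and $\kappa=1+dka^2$, and suppose that a $q$-certificate exists. Put $\Phi=\sum_e\Phi_e$ and $\Psi=\sum_e\Psi_e$. Test (7) on vectors that are constant over the edges of a node, and on vectors supported on two edges with opposite values. Summing over all choices shows that $q\Phi-\Psi$ is positive at $(d,1)$ and $(0,1)$, and that $q\Psi-\Phi$ is positive at $(d,1-\kappa)$ and $(1,0)$.

In the coordinates $(x/d,(x/d-s)/\sqrt\kappa)$, these four directions are $(1,0)$, $(0,1)$, $(1,\sqrt\kappa)$, and $(\sqrt\kappa,1)$. Hence, in these coordinates,

$$
\langle q\Phi-\Psi,X\rangle+\langle q\Psi-\Phi,X'\rangle>0,\qquad
X=(\kappa-1)I,\quad X'=\begin{pmatrix}1+\kappa&2\sqrt\kappa\\2\sqrt\kappa&1+\kappa\end{pmatrix}.
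$$

This contradicts $qX\preceq X'\preceq X/q$. Thus $\lambda_*=q$. The tuning $F_e=(\sqrt\kappa-1)/d$, $P_e=(\sqrt\kappa+1)/d$ attains this rate: on message errors, (3) is an isometry and (2) is $q$ times an isometry.

For standard BP on the same model, $Q$ is nonnegative with constant row sums, and (4) gives

$$
\rho(Q)=(k-1)\Big(1-\frac1{P^*}\Big),\qquad \frac{d-1}{P^*-1}=\frac1{a^2}+\frac{k-1}{P^*}.
$$

If $d=k=3$, then $\rho(Q)>1$ for every $a>1$. If $k=2$ and $d\ge3$, then $1-\rho(Q)\le6/\kappa$, whereas $1-\lambda_*\ge1/\sqrt\kappa$.

In heterogeneous models, (14) can be arbitrarily loose. Take $d=k=3$ and $a=2$. Attach to each $x_i$ a new variable $x_i'$ through a measurement of $\tau(x_i-x_i')$. Eliminating $x_i'$ changes the prior precision of $x_i$ to $1+\tau^2/(1+\tau^2)\in[1,2)$, both in $J(T)$ and in (4). By Corollary 14, $\lambda_*$ stays bounded away from one as $\tau\to\infty$. Meanwhile $\rho(Q)>1$ for all $\tau$. The principal submatrix of $J$ on $(x_i,x_i')$, scaled to unit diagonal, tends to a singular matrix, so the right side of (14) tends to one even for the best $D$.

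## 6. Conclusions

The mean recursion of Gaussian BP is sufficient for optimal distributed inference in every linear Gaussian model. With retuned information matrices it converges on all topologies, keeps its message size, and approaches the best rate available to any algorithm over the covers of the model. Its iteration count is optimal up to an absolute constant. This answers the question of Du et al. (2018) about convergent distributed modifications, and shows that on their single-loop graphs standard BP is already optimal.

The lower bounds concern the worst cover, so an algorithm that exploits the short loops of one particular network may be faster on that network. The retuned matrices serve to compute means and are not estimates of posterior covariances. The best dependence on $\nu$ in Theorem 15 remains open.

## Appendix A.

We prove Proposition 5. The use of the matrix sign function follows an idea from the theory of convex invertible cones (Cohen and Lewkowicz, 1997).

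Describe a certificate by the pair $\mathsf c=(\Theta,\Gamma)$, where $\Theta=\Phi-\Psi$ and $\Gamma=\Phi+\Psi$. Edge indices are suppressed, and all operations are applied on every edge. The conditions are $\Gamma\succeq\pm\Theta$ and positive definiteness on $\mathcal L_v$ of

$$
\tfrac12\sum_{e\ni v}\big(\pm(1+\lambda)\Theta_e-(1-\lambda)\Gamma_e\big)[w_e],
$$

with the plus sign at variables and the minus sign at factors. Certificates form a convex cone. By Lemma 4, $\Theta$ is invertible, and therefore $\Gamma\succ0$.

If the margin is $\gamma$, then

$$
\|\Theta^{-1}\|\le1/\gamma .
\tag{15}
$$

Indeed, suppose that some $\Theta_e$ has a unit eigenvector $u$ with eigenvalue of modulus $\delta<\gamma$. Adding $\delta uu^T$ to the appropriate one of $\Phi_e,\Psi_e$ leaves a certificate and makes $\Theta_e$ singular, contradicting Lemma 4.

*Reduction.* Put $\overline\Gamma=\Gamma^{1/2}|\Gamma^{-1/2}\Theta\Gamma^{-1/2}|\Gamma^{1/2}$. Then $\pm\Theta\preceq\overline\Gamma\preceq\Gamma$, so $(\Theta,\overline\Gamma)$ is a certificate. By Lemma 4, there is an invertible $C$ such that, in the coordinates $Cw=(a,b)\in\mathbb R^N\times\mathbb R^N$,

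$$
\Theta[w]=\|a\|^2-\|b\|^2,\qquad\overline\Gamma[w]=\|a\|^2+\|b\|^2 .
$$

In particular,

$$
\overline\Gamma^{-1}=\Theta^{-1}\overline\Gamma\,\Theta^{-1}\preceq\Theta^{-1}\Gamma\,\Theta^{-1}.
\tag{16}
$$

At a variable node, the stacked coordinates satisfy $\|b\|^2<\lambda\|a\|^2$ on $\mathcal L_i\setminus\{0\}$. Counting dimensions gives $\mathcal L_i=\{b=K_ia\}$ for a square matrix with $\|K_i\|^2<\lambda$. Likewise, $\mathcal L_n=\{a=K_nb\}$ with $\|K_n\|^2<\lambda$.

*Reversal.* Let $\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. By (5), the bilinear form $\sum_{e\ni v}x_e^Ts_e'$ is symmetric on $\mathcal L_v$. Thus $\sum_{e\ni v}w_e'^T\Omega w_e=0$ for $w,w'\in\mathcal L_v$.

Define $(a^\circ,b^\circ)=C^{-T}\Omega w$. The last identity says that $a'^Ta^\circ+b'^Tb^\circ=0$. Hence $a^\circ=-K_i^Tb^\circ$ on $\mathcal L_i$, and $b^\circ=-K_n^Ta^\circ$ on $\mathcal L_n$. Therefore $\Phi^\circ[w]=\|b^\circ\|^2$ and $\Psi^\circ[w]=\|a^\circ\|^2$ define another certificate, namely

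$$
\mathsf c^\circ=\big(\Omega\,\Theta^{-1}\Omega,\ \Omega^T\overline\Gamma^{-1}\Omega\big).
$$

On the matrix $H=\Omega^{-1}\Theta$, reversal acts as $H\mapsto H^{-1}$.

*A certificate with $H^2=I$.* Start from the given certificate $\mathsf c$, for which $\|\Theta\|\le1$, $\|\Gamma\|\le2$, and $\gamma\le1$. For $t\ge0$, the certificate $\mathsf c_t=\mathsf c+t^2\mathsf c^\circ=(\Theta_t,\Gamma_t)$ has margin $\gamma$. Its matrix $\Omega^{-1}\Theta_t=H+t^2H^{-1}$ is invertible by Lemma 4. Hence $H$ has no eigenvalue on the imaginary axis.

The smallest singular value of $\Theta_t$ is at least $\gamma$ by (15), and at least $t^2-1$ because $\|\Theta\|\le1$. Together with (16), this gives

$$
\|\Theta_t^{-1}\|\le\frac3{\gamma(1+t^2)},\qquad
\|\Gamma_t\|\le\frac{2(1+t^2)}{\gamma^2},\qquad
\|\overline\Gamma_t^{-1}\|\le\frac{18}{\gamma^4(1+t^2)} .
$$

Thus

$$
(\Theta',\Gamma')=\frac2\pi\int_0^\infty(\mathsf c_t)^\circ\,dt
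$$

converges and is a certificate, with $\|\Theta'\|\le3/\gamma$ and $\|\Gamma'\|\le18\gamma^{-4}$. The matrix

$$
Z=\Omega^{-1}\Theta'=\frac2\pi\int_0^\infty H(H^2+t^2I)^{-1}dt
$$

is the matrix sign function of $H$ (Higham, 2008, Chapter 5). In particular, $Z^2=I$.

By (16), the reversal of $(\Theta',\Gamma')$ is $(\Theta',Z^T\overline{\Gamma'}Z)$. Averaging it with $(\Theta',\overline{\Gamma'})$ gives a certificate $(\Theta',\Gamma'')$ with

$$
Z^T\Gamma''Z=\Gamma'',\qquad\|\Gamma''\|\le90\gamma^{-6}=L .
$$

Let $\widetilde\Phi,\widetilde\Psi$ be the forms of its reduction. Since $\Theta'^{-1}=Z\Omega^T=\Omega Z^T$, inequality (16) gives $(\overline{\Gamma''})^{-1}\preceq\Omega\Gamma''\Omega^T\preceq LI$. Therefore $L^{-1}I\preceq\widetilde\Phi+\widetilde\Psi\preceq LI$.

*The matrices $F$ and $P$.* Let $E_+$ and $E_-$ be the positive and negative spectral subspaces of $\Gamma''^{-1}\Theta'$. They have dimension $N$ and are $\Theta'$-orthogonal. Also, $\ker\widetilde\Phi=E_-$ and $\ker\widetilde\Psi=E_+$.

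From $\Theta'Z=\Omega$ we get $Z^T\Theta'Z=-\Theta'$. Hence $Z$ anticommutes with $\Gamma''^{-1}\Theta'$ and exchanges $E_+$ with $E_-$. If $w,w'$ lie in the same one of these subspaces, then $w^T\Omega w'=w^T\Theta'Zw'=0$. Thus both subspaces are Lagrangian: they have dimension $N$, and the form $\Omega$ vanishes on each.

If the columns of $\binom XY$ are a basis of a Lagrangian subspace, then $X^TY=Y^TX$. So $X+\mathrm iY$ is invertible, and $\det(X\cos\vartheta+Y\sin\vartheta)\neq0$ for all small $\vartheta\ne0$. Conjugate $\widetilde\Phi$ and $\widetilde\Psi$ by the rotation $e^{\vartheta\Omega}$ with such a $\vartheta$. This preserves the norm bounds and the Lagrangian property. If $\vartheta$ is small enough, it also preserves the strict inequalities (7).

Both kernels are now graphs over the $x$ coordinate, say $\{s=-Fx\}$ and $\{s=Px\}$. The Lagrangian property says that $F$ and $P$ are symmetric. P.s.d. forms with these kernels have the form (8). ∎

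## Appendix B.

We prove Lemma 8 in three steps.

*Linear estimators suffice.* Fix a cover. Let $B$ range over the matrices of linear $\ell$-local estimators, and $\Sigma$ over p.s.d. matrices of trace one. Put $f(B,\Sigma)=\operatorname{tr}\big((B-G)\Sigma(B-G)^T\big)$. This function is convex in $B$ and linear in $\Sigma$, and the set of $\Sigma$ is compact and convex. The minimax theorem gives

$$
\min_B\|B-G\|^2=\max_\Sigma\inf_Bf(B,\Sigma).
$$

Take a maximizing $\Sigma$ and let $y\sim\mathcal N(0,\Sigma)$. At each node, the best local predictor of $Gy$ is a Gaussian conditional expectation, and so it is linear. Every $\ell$-local $\phi$ therefore satisfies

$$
\operatorname{err}(\phi)^2\ge\mathbb E\|\phi(y)-Gy\|^2\ge\inf_Bf(B,\Sigma).
$$

Hence every cover has a linear $\ell$-local estimator with error at most $\mathcal E_\ell$.

*One polynomial serves finitely many covers.* Given covers $U^1,\dots,U^r$, let $\mathsf G$ be the finite group generated by the matrices $u_e=\bigoplus_jU_e^j$. Let $V$ be the cover with sheet set $\mathsf G$ in which $V_e$ is left multiplication by $u_e$. Right multiplications are automorphisms of this cover and commute with $G(V)$.

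Average an optimal linear estimator over these automorphisms. It remains $\ell$-local, and its error does not increase. Its block from $(n,u)$ to $(i,u')$ now depends only on $n$, $i$, and $u'u^{-1}$. This block vanishes unless $u'u^{-1}$ is the product along some walk from $n$ to $i$ of length at most $2\ell-1$. Choosing one such walk for each nonzero block writes the estimator as $B(V)$ for a walk polynomial $B$.

The regular representation contains every irreducible representation of $\mathsf G$. Decomposing $V$ and $U^j$ into irreducible representations gives

$$
\|B(U^j)-G(U^j)\|\le\|B(V)-G(V)\|\le\mathcal E_\ell,\qquad j=1,\dots,r.
$$

*One polynomial serves all covers.* Identify walk polynomials of degree at most $2\ell-1$ that agree on all covers. The resulting space is finite-dimensional, so finitely many covers separate its points. The closed sets $\{B:\|B(U)-G(U)\|\le\mathcal E_\ell\}$ have the finite intersection property by the previous step. Their intersection over the separating covers is compact. Hence the intersection over all covers is nonempty. ∎

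## Appendix C.

We prove Lemma 9. The first step is a known density property of finite representations of free groups (Lubotzky and Shalom, 2004). We give a direct proof using the discretization idea of Lax (1971). The second step is a variant of Nelson's trick, which McCullough and Pascoe (2022) apply to operators with bounded norm and bounded inverse.

*Unitary twists.* We claim that $\|B(V)\|\le\sup_U\|B(U)\|$ when all $V_e$ are unitary. Replacing $V$ by the real form of $V\oplus\overline V$, we may assume that the $V_e$ are real orthogonal matrices of size $m\ge2$.

Partition the unit sphere of $\mathbb R^m$ into $k$ cells $C_1,\dots,C_k$ of equal measure and diameter at most $\delta$, and choose $p_a\in C_a$. The measures of the sets $V_eC_a\cap C_{a'}$ form a multiple of a doubly stochastic matrix. By Birkhoff's theorem, there is a permutation $U_e$ with $\|V_ep_a-p_{U_ea}\|\le2\delta$ for all $a$.

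Let $E$ be the $k\times m$ matrix with rows $\sqrt{m/k}\,p_a^T$. Then $E^TE=I+O(\delta)$ and $\|U_e^{\pm1}E-EV_e^{\pm1}\|\le2\delta\sqrt m$. It follows that

$$
B(U)(I\otimes E)=(I\otimes E)B(V)+O(\delta),
$$

with constants depending only on $B$ and $m$. Letting $\delta\to0$ proves the claim.

*Admissible twists.* Write singular value decompositions $T_e=O_e\Sigma_eO_e'$, and put $T_e(z)=O_e\Sigma_e^zO_e'$. For $\operatorname{Re}z\ge0$, we have $\|T_e(z)^{\pm1}\|\le\lambda^{-\operatorname{Re}z/2}$. Thus $\lambda^{tz/2}B(T(z))$ is entire and bounded on the right half-plane. On the imaginary axis, $T(z)$ is unitary, so the norm of this function is at most $\sup_U\|B(U)\|$. By the Phragmén–Lindelöf principle, the same bound holds at $z=1$. ∎

## Appendix D.

We prove the lower bound in Theorem 15. Assume that $\lambda=\lambda_*>0$, since otherwise there is nothing to prove. Constants $c,C>0$ may depend on the model, but not on $\ell$ or on the radius $R$ chosen below.

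On every cover, $\operatorname{Cov}(y)\succeq I$, and $\mathbb E[x_j\mid y^{j,\ell}]$ is linear and $\ell$-local. Hence the part of the $j$-th block row of $G$ that lies beyond distance $2\ell-1$ has Frobenius norm at most $\mathcal R_\ell$. We construct a cover on which these tails cannot all be small.

By Proposition 11(b), there are a real $\lambda$-admissible twist $T$ of size $\nu$ and matrices $X_i\in\mathbb R^{N_i\times\nu}$, not all zero, such that for every $i$

$$
X_i+\sum_{e=(n,i)}\ \sum_{e'=(n,i')}A_e^TA_{e'}X_{i'}T_{e'}^TT_e^{-T}=0 .
\tag{17}
$$

The matrix $\widehat T_e=T_e^{-T}\oplus T_e$ preserves volume in $\mathbb R^{2\nu}$. Join $p\in\mathbb Z^{2\nu}$ to $p'\in\mathbb Z^{2\nu}$ if the image under $\widehat T_e$ of the unit cube at $p$ meets the unit cube at $p'$. This bipartite graph is locally finite. By volume, it satisfies Hall's condition on both sides, and so it has a perfect matching. We obtain bijections $\sigma_e$ of $\mathbb Z^{2\nu}$ with

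$$
\|\sigma_e^{\pm1}p-\widehat T_e^{\pm1}p\|\le C .
\tag{18}
$$

Put $\langle p\rangle=\|p\|+C_0$, with $C_0$ large enough that $\langle\sigma_e^{\pm1}p\rangle\le\lambda^{-1/2}\langle p\rangle$.

Let $R$ be large and $R'=\lambda^{-(\ell+1)}R$. Choose a large finite set of lattice points and permutations $U_e$ of it such that $U_e^{\pm1}=\sigma_e^{\pm1}$ on $\{\langle p\rangle\le R'\}$. On this cover define $f(i,p)=X_i\bar p$, where $\bar p$ consists of the first $\nu$ coordinates of $p$. By (17) and (18), the entries of $Jf$ are bounded by $C$ wherever $\langle p\rangle\le\lambda^{-\ell}R$.

Let $\chi$ and $\chi'$ be the coordinate projections onto $\{\langle p\rangle\le R\}$ and $\{\langle p\rangle\le R'\}$. Write $J\chi'f=r_1+r_2$, where $r_1$ is the part on $\{\langle p\rangle\le\lambda^{-\ell}R\}$. On that set $J\chi'f=Jf$. Counting lattice points gives

$$
\|\chi f\|\ge cR^{\nu+1},\qquad\|r_1\|\le CR'^{\,\nu},\qquad\|r_2\|\le CR'^{\,\nu+1}.
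$$

The support of $r_2$ is at distance greater than $2\ell$ from the nodes selected by $\chi$. Since $J^{-1}=I-GA$,

$$
\chi f=\chi J^{-1}r_1-\chi GAr_2 .
$$

The last term involves only the tails of at most $CR^{2\nu}$ block rows of $G$. Using $\|J^{-1}\|\le1$, we obtain

$$
cR^{\nu+1}\le CR^\nu\lambda^{-\nu\ell}+C\,\mathcal R_\ell\,R^{2\nu+1}\lambda^{-(\nu+1)\ell}.
$$

Take $R=C_1\lambda^{-\nu\ell}$, with $C_1$ so large that the first term on the right is at most half of the left side. Then $\mathcal R_\ell\ge c'R^{-\nu}\lambda^{(\nu+1)\ell}=c_1\lambda^{(\nu^2+\nu+1)\ell}$. ∎
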